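# The Transitivity Mirage: A Sharp Lower Bound for Evaluating Entity Resolution on Independently Drawn Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The OASIS algorithm of Marchant and Rubinstein estimates the F-measure of an entity resolution (ER) system by sampling record pairs as unrelated items. But pairs share records and matching is transitive, so an evaluator could follow up each match it finds and deduce many labels for free. We prove that this brings no first-order gain in the following model. The missed matches lie in a fixed number of blocks, and scores carry no information within a block. Records draw their entities independently, from a distribution with a fixed finite set of popularity levels, however skewed. Suppose there are of order $n$ records per source, class imbalance of order $r$, and $T$ labels, with $r\ll T\ll\min(n,r)^2$. Then the local minimax mean squared error over all adaptive evaluators equals, up to a factor $1+o(1)$, the variance that OASIS aims for when the blocks are its strata. An example shows that the upper limit on $T$ cannot be raised. The same proof shows that comparing fresh pairs is asymptotically optimal, in this regime, for estimating a collision probability from equality queries.

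## 1. Introduction

The expensive part of evaluating an ER system is counting the matches that it missed, because they are scattered among a vast number of non-matches. OASIS [1] stratifies the record pairs and learns how to divide its labels among the strata. Its target allocation is optimal among stratified importance samplers [3]. This leaves open how much better an evaluator of a different kind could do.

There are three reasons to expect a large improvement. (i) Matches concentrate on popular entities, so a record that has matched once is likely to match again. (ii) Positive labels propagate: $a-1$ of them can certify $\binom a2$ matches. (iii) Negative labels propagate too, since one label separates two whole clusters. Such deductions are a standard way to save labels in crowdsourced resolution [4]. OASIS uses none of them, although its authors mention transitivity as an option when entities have many records.

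We show that, for independently drawn records, these effects together leave even the leading constant of the error unchanged, until the budget is quadratically large.

**Contributions.**

1) A lower bound with the exact leading constant, for all adaptive evaluators and all estimators (Theorem 1). It holds near every fixed popularity profile in the block model of Section 2, for $r\ll T\ll\min(n,r)^2$.

2) An explicit perturbation of the popularity profile under which, to first order, no query is more informative than a comparison of two fresh records (Lemmas 1 and 3).

3) A matching upper bound, and an example where transitivity gives an unbounded gain once $T\gg\min(n,r)^2$ (Section 6).

## 2. Background

### 2.1 Records and entities

**Definition 1 (Block).** A *block* has either one source of records (deduplication) or two (two-source ER). Its *pairs* are all pairs of distinct records in the first case, and all cross-source pairs in the second. We write $s'$ for the source with which source $s$ is compared, so $s'=s$ in deduplication.

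**Definition 2 (Profile).** A *profile* of a block consists of positive numbers $\nu_i$ and $w_i^s$, for each *type* $i\in\{1,\dots,m\}$ and each source $s$. It determines
$$\lambda_i^s=\frac{w_i^s}{\sum_l\nu_lw_l^s},\qquad g_i^s=\nu_i\lambda_i^s,\qquad \mu=\sum_i g_i^s\lambda_i^{s'}.$$
The profile is *realisable* at scale $r$ if every $r\nu_i$ is an integer. The block then has $r\nu_i$ entities of type $i$. Each record of source $s$ independently draws one entity, choosing any given entity of type $i$ with probability $\lambda_i^s/r$. Two records *match* if they draw the same entity.

Thus $\lambda_i^s$ measures popularity, $g_i^s$ is the probability that a record has type $i$, and a pair matches with probability $\pi=\mu/r$. Entities and types are hidden.

### 2.2 The F-measure and the OASIS benchmark

Fix $K\ge1$, $A\ge1$ and $\alpha\in[0,1)$. The records that the ER system left unlinked form $K$ independent blocks, with between $n$ and $An$ records in each source. Block $k$ has $N_k$ pairs and match probability $\pi_k$. Similarity scores identify the blocks and reveal nothing more. The number of false negatives, $\mathrm{FN}$, is the total number of matching pairs in the blocks.

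The counts of true and false positives are fixed numbers satisfying
$$n^2/(Ar)\le \mathrm{TP}\le An^2/r,\qquad \mathrm{FP}\le An^2/r.$$
They are given to the evaluator, which can only help it. The F-measure is
$$F=\Phi(\mathrm{FN}),\qquad \Phi(x)=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+(1-\alpha)x}.$$
Let $\xi$ be the list of the $K$ profiles, and put
$$\psi=\psi(\xi)=\sum_kN_k\pi_k,\qquad V=\Big(\Phi'(\psi)\sum_kN_k\sqrt{\pi_k}\Big)^2.\tag{1}$$
Unless stated otherwise, implied constants depend only on $K,A,\alpha,\xi$. In particular $\psi\asymp n^2/r$ and $V\asymp r$.

**Remark 1.** $V/T$ is the variance that OASIS aims for with the blocks as strata. Its instrumental distribution is proportional to weights $a_z$, with $a_z=(1-\alpha)F\sqrt{\pi_k}$ for a pair $z$ of block $k$ and $a_z\le1$ for a predicted match [1, 3]. The resulting asymptotic variance is $(F\sum_za_z/\mathrm{TP})^2/T$. At $F=\Phi(\psi)$ this is $(1+O(r^{-1/2}))V/T$.

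## 3. Problem formulation

**Definition 3 (Evaluator).** An *evaluator with budget $T$* asks a noiseless oracle whether pairs of the blocks match, at most $T$ times, and outputs an estimate $\hat F$. It may be randomised and fully adaptive, and it may be tailored to $\xi,n,r$ and $T$.

An evaluator tailored to $\xi$ could simply output $\Phi(\psi)$. We therefore measure its worst error over profiles very close to $\xi$.

**Theorem 1.** *Fix $K,A,\alpha$ and any $\xi$ in the model of Section 2. There are constants $c,C>0$ with the following property. Suppose that*
$$\delta:=\Big(\frac rT\Big)^{1/3}+\Big(\frac{T}{\min(n,r)^2}\Big)^{1/3}\le c.$$
*Then for every evaluator with budget $T$ there is a realisable $\xi'$ with $\|\xi'-\xi\|_\infty\le C\delta$ such that*
$$\mathrm E_{\xi'}(\hat F-F)^2\ge(1-C\delta)\,\frac VT.$$

We use the following consequences of the definition of $\delta$ throughout:
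$$r/T\le\delta^3,\qquad T\le\delta^3\min(n,r)^2,\qquad 1/r\le\delta^6.\tag{2}$$

**Challenge: Adaptivity does find more matches.** The theorem cannot be proved by counting positive labels, as the next example shows.

**Example 1.** Take one deduplication block with $g=(1-\varepsilon,\varepsilon)$ and $\lambda=(\varepsilon,1/\varepsilon)$, so that $\mu\approx1$. Nearly all matches are of type 2. An evaluator that holds one record of that type finds further matches about $1/\varepsilon$ times faster than uniform sampling. A stratified sampler that was told every record's type would need only an $O(\varepsilon)$ fraction of the labels. Theorem 1 says that none of this saving is available when the types have to be learned.

**Approach: Equalising information.** We perturb the profile so that no query is more informative than a fresh pair. The obvious perturbation multiplies every $\lambda_i$ by a common factor. It fails, because in Example 1 a popular record then yields $1/\varepsilon$ times too much information. Instead, we mainly make the popular entities more numerous, and make the unpopular entities fewer and larger.

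## 4. A least favourable perturbation

### 4.1 Selecting the direction

Consider one record being compared with fresh ones. After $tr$ negative answers, its type has posterior probabilities approximately proportional to $g_ie^{-\lambda_it}$. The following lemma controls the information in the next answer.

**Lemma 1.** *Let $g_i,\lambda_i>0$ with $\sum_ig_i=1$, and let $\mu=\sum_ig_i\lambda_i$. Define*
$$\beta(\lambda)=\frac{2\mu}{\mu+\lambda},\qquad B=\sum_ig_i\beta(\lambda_i),\qquad b_i=\frac{\beta(\lambda_i)}B,$$
*so that $\sum_ig_ib_i=1$. For $0\le t\le1/\mu$, let*
$$\varphi(t)=\sum_ig_ie^{-\lambda_it},\qquad G_i(t)=g_ie^{-\lambda_it}/\varphi(t).$$
*Let $\sigma_i(t)$ be $1-b_i-b_i\lambda_it$ minus its mean under $G(t)$. Then*

*(i) $\lambda_ib_i^2\le\mu$ for all $i$;*

*(ii) $\sum_iG_i(t)\,\lambda_i\,(b_i+\sigma_i(t))^2\le\mu$ for $0\le t\le1/\mu$;*

*(iii) $\sigma_i(1/\mu)=0$ for all $i$.*

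*Proof.* Since $\beta$ is convex and $\beta(\mu)=1$, we have $B\ge1$. The AM–GM inequality gives
$$\sqrt\lambda\,\beta(\lambda)\le\sqrt\mu,\tag{3}$$
which proves (i).

Put $u=\mu t$, and let bars denote means under $G(t)$. The product $b_i(\mu+\lambda_i)$ does not depend on $i$. Hence
$$\sigma_i(t)=-(1-u)(b_i-\bar b).$$
This proves (iii), and shows that $b_i+\sigma_i(t)=ub_i+(1-u)\bar b$. By Minkowski's inequality and (3), the square root of the sum in (ii) is at most
$$u\sqrt\mu/B+(1-u)\,\bar b\sqrt{\bar\lambda}.\tag{4}$$

Let $\ell$ be the tangent line to $\beta$ at $\mu$. The function $\beta-\ell$ is non-negative and has mean $B-1$ under $g$. Since $G_i(t)\le g_i/\varphi(t)$,
$$B\bar b\le\ell(\bar\lambda)+\frac{B-1}{\varphi(t)}\le\beta(\bar\lambda)+\frac{B-1}{\varphi(t)}.$$
We have $\bar\lambda\le\mu$, because the derivative of $\bar\lambda$ in $t$ is minus a variance. We also have $\varphi(t)\ge1-u$, because $e^{-x}\ge1-x$. Applying (3) at $\bar\lambda$, we bound (4) by
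$$\frac{\sqrt\mu}{B}\big(u+(1-u)+(B-1)\big)=\sqrt\mu.\qquad\blacksquare$$

Part (i) will handle records of known type, and part (ii) records of unknown type. Part (iii) joins the two: after $r/\mu$ negative answers, a record's type can be disclosed at almost no cost in information.

### 4.2 The path of profiles

In each block, and for each source $s$, let $b^s$ be the vector that Lemma 1 assigns to $(g^{s'},\lambda^s)$. Define $\xi(\theta)$ block by block:
$$w_i^s(\theta)=w_i^s\exp\!\big(\theta b_i^s/\sqrt\mu\big),\qquad \nu_i(\theta)=\nu_i\exp\!\big(\theta(1-b_i^s-b_i^{s'})/\sqrt\mu\big).$$
Here $b$ and $\mu$ are computed at $\xi$. For any profile, write
$$G_i^s(t)=\frac{g_i^s\exp(-\lambda_i^{s'}t)}{\sum_lg_l^s\exp(-\lambda_l^{s'}t)}.$$
The normaliser $\sum_i\nu_iw_i^s$ has zero derivative at $\theta=0$, since $\sum_ig_i^s(1-b_i^{s'})=0$. Writing $\partial$ for $\sqrt\mu\,\frac{d}{d\theta}$ at $\theta=0$, we obtain
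$$\partial\log\lambda_i^s=b_i^s,\qquad \partial\log(g_i^s\lambda_i^{s'})=1,\qquad \partial\log G_i^s(t)=\sigma_i(t),\tag{5}$$
where $\sigma$ is formed from $(g^s,\lambda^{s'})$. In particular, $d\pi_k/d\theta=\sqrt{\pi_k/r}$ at $\theta=0$.

## 5. Proof of the lower bound

The evaluator may touch far more records than there are entities, and its negative answers make all of these records dependent. Section 5.1 shows that the approximate posterior of Section 4 nevertheless remains accurate. Sections 5.2 and 5.3 bound the Fisher information, and Section 5.4 deduces the theorem. We assume throughout that $c$ is small enough.

### 5.1 Configurations

Fix a block. Put $D=\lceil\delta r\rceil$ and $d^*=\lfloor r/\mu\rfloor$, with $\mu$ computed at $\xi$. Then $D<d^*$.

**Definition 4.** A *configuration* $\Gamma$ consists of disjoint sets of records $H$ (the *anchors*) and $L$ (the *light* records), together with edges inside $L$ and between $L$ and $H$. Each anchor is either *open*, with a stated type, or *closed*. The *event* of $\Gamma$ is that the anchors have distinct entities, the open anchors have their stated types, and no edge joins matching records.

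The configuration is *admissible* if:

- $|H|\le D$, and every light record has degree at most $D$;
- every closed anchor has degree at most $d^*$;
- every edge that does not meet an open anchor is a pair of the block.

For a set $Y$ of records, let $q_i(Y)=\prod_{x\in Y}(\lambda_i^{s(x)}/r)$, where $s(x)$ is the source of $x$. For $Y\subseteq L$, let $H(Y)$ be the set of anchors adjacent to $Y$. For an assignment $\tau$ of types to anchors that agrees with the open ones, define
$$W_\tau(Y)=\sum_ir\nu_i\,q_i(Y)-\sum_{j\in H(Y)}q_{\tau_j}(Y),$$
$$Z(\Gamma,\tau)=\prod_i(r\nu_i)_{|\tau^{-1}(i)|}\ \prod_{j\in H}q_{\tau_j}(j)\ \sum_{S}(-1)^{|S|}\prod_{Y}W_\tau(Y).\tag{6}$$
Here $(a)_h$ is a falling factorial, $S$ ranges over sets of edges inside $L$, and $Y$ ranges over the components of $(L,S)$. Put $Z(\Gamma)=\sum_\tau Z(\Gamma,\tau)$.

For a realisable profile, $W_\tau(Y)$ is the probability that all records of $Y$ share one entity, different from those of $H(Y)$. By inclusion–exclusion, $Z(\Gamma)$ is then the probability of the event of $\Gamma$.

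Formula (6) also makes sense for complex profiles. Fix a complex polydisc $U$ centred at $\xi$, with radius depending only on $\xi$, on which two conditions hold:

- all $\lambda_i^s$ and $g_i^s$ are holomorphic, bounded, and bounded away from zero;
- $|\arg(g_i^s\exp(-\lambda_i^{s'}t))|\le\pi/4$ for $0\le t\le1/\mu$.

Write $\Gamma-x$ for deleting a record, $\Gamma+xj$ for adding an edge, and $\Gamma^{j\to i}$ for opening anchor $j$ with type $i$.

**Lemma 2.** *Uniformly over admissible $\Gamma$ and profiles in $U$, we have $Z(\Gamma)\ne0$ and the following.*

*(a) If $x$ is light, then $Z(\Gamma)=(1+O(\delta))Z(\Gamma-x)$.*

*(b) If $x$ is light and $j$ is a non-adjacent open anchor of type $i$, then*
$$Z(\Gamma)-Z(\Gamma+xj)=(1+O(\delta))\,q_i(x)Z(\Gamma).$$

*(c) If $j$ is an open anchor of type $i$ and source $s$, with $d\le d^*$ neighbours, all from source $s'$, then*
$$Z(\Gamma)=(1+O(\delta))\,g_i^s\exp(-\lambda_i^{s'}d/r)\,Z(\Gamma-j).$$

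*(d) If $j$ is a closed anchor of source $s$ and degree $d$, then*
$$Z(\Gamma^{j\to i})=(1+O(\delta))\,G_i^s(d/r)\,Z(\Gamma).$$

The proof is in the appendix. Because the estimates hold for complex profiles, we will be able to differentiate them.

### 5.2 The monitored experiment

We run a *monitor* alongside the evaluator. It sees the evaluator's random seed and all the answers, makes some extra observations, and keeps a configuration for each block. Initially every record is light and there are no edges.

When a light record $x$ is found to match an anchor $j$, the monitor *absorbs* it. That is, it observes the type of $j$, opens $j$, joins $j$ to the light neighbours of $x$, and deletes $x$. Later queries about $x$ are read as queries about $j$. When a record becomes an anchor, its edges to other anchors are redundant and are dropped.

A query between anchors, or along an edge, has a known answer and changes nothing. The other steps are as follows.

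1. **Query of a light record and an anchor.** On a match, absorb the record. Otherwise add the edge.
2. **Query of two light records $x,y$.** On a non-match, add the edge. If they match each other and an existing anchor, absorb both. If they match each other and no anchor, make $x$ an open anchor and absorb $y$.
3. **Promotion.** As soon as a light record has been in $D$ queries, observe whether it matches an anchor. If so, absorb it. Otherwise make it a closed anchor.
4. **Opening.** As soon as a closed anchor has degree $d^*$, observe its type and open it.

The experiment *halts early* if step 2 produces $J=\lceil T/(\delta r)\rceil$ matches.

There are at most $2T/D$ promotions. By (2), the number of anchors is therefore at most
$$2T/D+J\le4\delta^2r<D.$$
The degree of a light record or a closed anchor never exceeds the number of queries it has been in. So all configurations are admissible, and step 4 occurs at most $2T/d^*$ times.

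**Transition probabilities.** Suppose the profile is realisable. The history says exactly that the events of the configurations hold and that the absorbed records match their anchors. Those anchors have known types, so the second condition contributes a constant factor, which cancels on conditioning. Transition probabilities are therefore ratios of values of $Z$.

By Lemma 2(b,d), the probability that $x$ matches a non-adjacent anchor $j$, and that $j$ has type $i$, is
$$(1+O(\delta))\,q_i(x)\times\begin{cases}1&\text{if $j$ is open of type $i$,}\\ G_i^s(d/r)&\text{if $j$ is closed, of source $s$ and degree $d$.}\end{cases}\tag{7}$$
By Lemma 2(a,c) with $d\le D$, the probability that a light record of source $s$ has type $i$ and matches no anchor is
$$(1+O(\delta))\,g_i^s.\tag{8}$$
Each matching outcome of step 2 has probability equal to a product of two such factors. Step 4 is covered by Lemma 2(d). Each of steps 1–3 also has one *residual* outcome, in which no match is found, and it takes the remaining probability.

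The same ratios of values of $Z$ are positive for every real profile in $U$, realisable or not, and the residual probabilities are close to 1. They thus define a law $P_\zeta$ of the history for every real $\zeta\in U$. Given the seed, these laws are smooth in $\zeta$ and have a common finite support.

### 5.3 Information per label

**Lemma 3.** *For $|\theta|\le\delta$, the Fisher information of $P_{\xi(\theta)}$ is at most $(1+O(\delta))T/r$. Along any real path of unit speed in the polydisc of half the radius of $U$, the Fisher information is $O(T/r)$.*

*Proof.* The history determines which step comes next. The total information is therefore the expected sum, over steps, of $\sum_op_o\,(d\log p_o/d\theta)^2$, where $o$ ranges over the outcomes of the step.

Each non-residual probability is an explicit main term times $1+\rho$, where $\rho$ is holomorphic and $O(\delta)$ on $U$. By Cauchy's estimate, the derivatives of $\rho$ are $O(\delta)$ on the smaller polydisc. For $|\theta|\le\delta$ we may thus replace each probability by its main term at $\theta=0$. This changes the probability by a factor $1+O(\delta)$, and changes its logarithmic derivative, which is bounded, by $O(\delta)$.

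By (5) and Lemma 1, the main terms contribute as follows.

| Query | Information |
|---|---|
| Light record of source $s$, open anchor of type $i$ | $\lambda_i^s(b_i^s)^2/(\mu r)\le1/r$ |
| Light record, closed anchor of source $s$ and degree $tr$ | $\sum_iG_i^s(t)\lambda_i^{s'}(b_i^{s'}+\sigma_i(t))^2/(\mu r)\le1/r$ |
| Two light records, forming a new anchor | $\sum_ig_i^s\lambda_i^{s'}/(\mu r)=1/r$ |

The double absorptions of step 2 have total probability $O(|H|/r^2)=O(\delta^2/r)$, and contribute that much. The residual outcome of a query contributes $O(r^{-2})$. Each query thus contributes at most $(1+O(\delta))/r$.

In a promotion, the absorptions have total probability $O(|H|/r)=O(\delta^2)$. The step contributes $O(\delta^2)$, so all promotions together contribute $O(\delta T/r)$.

In an opening, Lemma 1(iii) gives $\sigma_i(d^*/r)=O(1/r)$, so every logarithmic derivative is $O(\delta)$. All openings together contribute $O(\delta^2T/r)$. This proves the first claim.

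For the second claim we use only that the logarithmic derivatives are bounded. A query then contributes $O(1/r)$, a promotion $O(\delta^2)$, and an opening $O(1)$. The total is $O(T/r)$. $\blacksquare$

### 5.4 Application to the F-measure

We use the van Trees inequality [12]. Let a smooth family of laws have Fisher information $I(\theta)$. Let $\theta$ have a smooth prior on an interval, vanishing at the endpoints, with Fisher information $I_0$. Then for every statistic $X$ and smooth function $f$,
$$\mathrm E(X-f(\theta))^2\ge\frac{(\mathrm Ef'(\theta))^2}{\mathrm EI(\theta)+I_0}.$$

*Proof of Theorem 1.* We may assume that $\hat F\in[0,1]$. Let $X=\hat F$, except that $X=0$ after an early halt. Let $f(\theta)=\Phi(\psi(\xi(\theta)))$. By (1) and Section 4.2,
$$f'(\theta)=-(1+O(\delta))\sqrt{V/r}\qquad\text{for }|\theta|\le\delta.$$
Choose a prior on $[-\delta,\delta]$ with $I_0=O(\delta^{-2})$, which is $O(\delta T/r)$ by (2). Lemma 3 and the van Trees inequality give a value of $\theta$ with
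$$\|X-f(\theta)\|_{L^2(P_{\xi(\theta)})}\ge(1-O(\delta))\sqrt{V/T}.\tag{9}$$
It remains to make three replacements, each at a cost of $O(\delta\sqrt{r/T})=O(\delta\sqrt{V/T})$.

*Rounding the profile.* Obtain $\xi'$ from $\xi(\theta)$ by rounding each $r\nu_i$ up to an integer. Then $\xi'$ is realisable, lies within $O(1/r)$ of $\xi(\theta)$, and lies within $O(\delta)$ of $\xi$. Along a path, the square root of the density moves in $L^2$ at speed $\frac12\sqrt I$. The second part of Lemma 3 therefore gives
$$\big\|\sqrt{P_{\xi'}}-\sqrt{P_{\xi(\theta)}}\big\|_2=O\big(\sqrt{T/r^3}\big)=O\big(\delta^3\sqrt{r/T}\big).$$
Since $|X-f(\theta)|\le1$, replacing $P_{\xi(\theta)}$ by $P_{\xi'}$ changes the norm in (9) by at most this amount.

*Replacing $X$ by $\hat F$.* Each instance of step 2 gives a match with conditional probability $O(1/r)$. An early halt thus has probability at most
$$\binom TJ\,O(1/r)^J\le O(\delta)^J\le e^{-T/r}.$$
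Hence $\|X-\hat F\|_2\le e^{-T/(2r)}=O(\delta\sqrt{r/T})$.

*Replacing $f(\theta)$ by $F$.* Disjoint pairs match independently, and two pairs that share a record both match with probability $O(r^{-2})$. So
$$\operatorname{Var}(\mathrm{FN})=O(n^2/r+n^3/r^2).\tag{10}$$
The Lipschitz constant of $\Phi$ is $O(r/n^2)$, and $|\psi(\xi')-\psi(\xi(\theta))|=O(n^2/r^2)$. By (2),
$$\|F-f(\theta)\|_2=O\big(\sqrt r/n+n^{-1/2}+1/r\big)=O\big(\delta\sqrt{r/T}\big).$$

The triangle inequality now gives $\|\hat F-F\|_2\ge(1-O(\delta))\sqrt{V/T}$ under $\xi'$. $\blacksquare$

The argument also applies to a question outside ER. Suppose we may draw any number of independent samples from a distribution $p$, but can only test two samples for equality. We want to estimate the collision probability $\pi=\sum_ep_e^2$. Testing $T$ disjoint pairs gives variance $\pi(1-\pi)/T$.

**Corollary 1.** *Fix a one-source profile $\xi$, and let $T/r\to\infty$ and $T/r^2\to0$. Every algorithm that estimates the collision probability from $T$ adaptive equality queries has mean squared error at least $(1-o(1))\pi/T$ on some distribution whose profile at scale $r$ is within $o(1)$ of $\xi$.*

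*Proof.* At most $2T$ samples are used, so take $n=2T$. Repeat the proof above with $f(\theta)=\mu(\xi(\theta))/(2\mu(\xi))$, rescaling the estimate accordingly. In the last replacement only the rounding error $O(1/r)$ remains. $\blacksquare$

## 6. Tightness

### 6.1 The constant

**Proposition 1.** *Under the hypotheses of Theorem 1, a non-adaptive evaluator has $\mathrm E_{\xi'}(\hat F-F)^2\le(1+O(\delta))V/T$ for every realisable $\xi'$ within $C\delta$ of $\xi$.*

*Proof.* This is Neyman allocation [11]. From block $k$, draw
$$T_k=\Big\lfloor TN_k\sqrt{\pi_k}\Big/\sum_lN_l\sqrt{\pi_l}\Big\rfloor$$
pairs uniformly with replacement. Let $x$ be the usual unbiased estimate of $y=\mathrm{FN}$, and output $\Phi(x)$. Binomial moments and (10) give
$$\mathrm E(x-y)^2\le\frac{1+O(\delta)}T\Big(\sum_kN_k\sqrt{\pi_k}\Big)^2,\qquad \mathrm E(x-y)^4=O(\psi^4r^2/T^2).$$
Suppose that $y\ge\mathrm Ey-\delta\psi$ and $|x-y|\le\delta\psi$. Then the absolute slope of $\Phi$ between $x$ and $y$ is at most $(1+O(\delta))|\Phi'(\psi)|$, which gives the main term.

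In all other cases the slope is $O(|\Phi'(\psi)|)$. It suffices to show that each exceptional event contributes $O(\delta\psi^2r/T)$ to $\mathrm E(x-y)^2$. The event $y<\mathrm Ey-\delta\psi$ has probability $O(\delta)$ by (10), and on it the conditional variance of $x$ is $O(\psi^2r/T)$. The event $|x-y|>\delta\psi$ contributes at most $\mathrm E(x-y)^4/(\delta\psi)^2$, which is small enough by (2). $\blacksquare$

### 6.2 The budget range

**Proposition 2.** *Consider one deduplication block with $n$ records, and let $r\ge4$ and $T\ge\min(n,r)^2$. There is an evaluator such that, for every $\gamma\le1/2$ and every realisable profile with all $\lambda_i\in[1-\gamma,1+\gamma]$,*
$$\mathrm E(\hat F-F)^2=O\Big(\gamma^2+\frac{\min(n,r)^2}{T}\Big)\frac VT.$$
*The implied constant depends only on $A$ and $\alpha$.*

*Proof.* If $n\le r$, label every pair. Otherwise take $a=\min(n,\lfloor T/(2r)\rfloor)$ records, and compare each with one representative of every entity seen so far. There are at most $2r$ entities, so this uses at most $T$ labels. By transitivity it determines all $\binom a2$ labels among these records. If $a=n$, we know $F$ exactly.

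Otherwise let $\hat\pi$ be the matching fraction among these pairs, and output $\Phi(N_1\hat\pi)$. Given a record's entity, its probability of matching a fresh record is within $\gamma/r$ of $1/r$. Summing the covariances of overlapping pairs gives
$$\operatorname{Var}\hat\pi\le\frac{4\gamma^2}{r^2a}+\frac{2\pi}{a(a-1)}.$$
The same bound holds for $\mathrm{FN}/N_1$, which has the same mean. Hence $\mathrm E(\hat F-F)^2=O(\gamma^2r/T+r^3/T^2)$, and $V\asymp r$ completes the proof. $\blacksquare$

Near the uniform profile, transitivity thus gives an unbounded gain as soon as $T/\min(n,r)^2\to\infty$. The budget range of Theorem 1 cannot be extended in general.

## 7. Related work

**Efficient evaluation.** Sawade et al. [3] derived the optimal instrumental distribution for F-measures. Marchant and Rubinstein made it adaptive [1], and later proved a central limit theorem and conditions for asymptotic optimality [2]. These results compare importance samplers with one another. Binette et al. [7] evaluate ER by sampling whole clusters, which annotators recover with search tools. Such tools lie outside our model. Theorem 1 shows that, within the model and its budget range, recovering clusters by pair queries does not pay.

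**Lower bounds for adaptive sampling.** Carpentier and Munos [8] bound the cost of learning the Neyman allocation. Armstrong [9] shows that adaptive experimental designs cannot beat the efficiency bound of that allocation. The plan of choosing a least favourable submodel goes back to Stein [15], and making all actions equally informative is also the idea behind [9].

The closest problem we know of is that of Lee and Valiant [10]. They bound the information per flip of fully adaptive algorithms on a population of independent coins, for a different target and up to constant factors. For a fixed number of observations per unit, it is classical that positive correlation within units favours one observation each [11].

These works assume independent units, whereas here each label couples two records. For counting edges by pair queries, the worst-case order of the cost is folklore. We know of no earlier bound for a transitive oracle that has the exact constant near every profile.

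**Transitivity and proof techniques.** Transitive deduction for resolution is studied in [4], and the query complexity of recovering a whole partition in [5, 6]. Disclosing the labels of heavily queried vertices is a familiar device in property testing; see, for example, [14]. The proof of Lemma 2 follows the polymer expansion and Dobrushin-style induction that Sokal [13] used for chromatic polynomials. To our knowledge, the perturbation of Lemma 1 and the delayed disclosure of types that it permits are new.

## 8. Conclusions

For independently drawn records in blocks with no further score information, the variance that OASIS aims for is asymptotically optimal among all evaluators when $r\ll T\ll\min(n,r)^2$. Skewed popularity, reuse of records and transitive deduction do not change its leading constant. The theorem does not cover scores that are informative within a block, constraints on cluster sizes, or richer oracles. Any first-order improvement at these budgets has to use structure beyond our model.

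## Appendix: Proof of Lemma 2

For $Y\subseteq L$, let $\kappa(Y)=\sum_S(-1)^{|S|}$, where $S$ ranges over the sets of edges inside $Y$ that connect $Y$. We use two standard facts [13, Section 4].

- Penrose's inequality: $|\kappa(Y)|$ is at most the number of spanning trees of the graph induced on $Y$.
- In a graph of maximum degree $D$, at most $(eD)^{l-1}$ subtrees with $l$ vertices contain a given vertex.

Together they give
$$\sum_{Y\ni x,\ |Y|=l}|\kappa(Y)|\le(eD)^{l-1}.\tag{11}$$

We use induction on $|H|+|L|$. Deleting records or edges preserves admissibility. For smaller admissible configurations we assume only the crude bounds
$$Z(\Gamma)\ne0,\qquad|Z(\Gamma-x)|\le2|Z(\Gamma)|,\qquad|Z(\Gamma^{j\to i})|\le2|Z(\Gamma)|,\tag{12}$$
where $x$ is light and $j$ is closed. The implied constants below therefore do not grow during the induction. The empty configuration has $Z=1$.

The last bound in (12) implies that, for every anchor $j$ and every function $h$ on types,
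$$\Big|\sum_\tau h(\tau_j)Z(\Gamma,\tau)\Big|\le2m\max_i|h(i)|\;|Z(\Gamma)|.\tag{13}$$
Let $\Lambda$ bound all $|\lambda_i^s|$ on $U$. We prove (a)–(d) in turn, each for all admissible configurations of the current size.

**(a)** Group the terms of (6) by the component $Y$ that contains $x$:
$$Z(\Gamma)=\sum_{Y\ni x}\kappa(Y)\sum_\tau W_\tau(Y)\,Z(\Gamma-Y,\tau).\tag{14}$$
We have $\sum_ir\nu_iq_i(x)=1$ and $|H|\le D$. By (13), the term $Y=\{x\}$ is $(1+O(\delta))Z(\Gamma-x)$.

For $|Y|=l\ge2$, (12) gives $|Z(\Gamma-Y)|\le2^{l-1}|Z(\Gamma-x)|$. By (13), the inner sum then has modulus at most
$$O(r)\,(\Lambda/r)^l\,2^{l-1}|Z(\Gamma-x)|.$$
By (11), these terms have total modulus at most
$$O(1)\sum_{l\ge2}(2e\Lambda D/r)^{l-1}\,|Z(\Gamma-x)|=O(\delta)\,|Z(\Gamma-x)|.$$

**(b)** Identity (14) is algebraic, so it also holds for $\Gamma+xj$, whether or not that configuration is admissible. Adding the edge lowers $W_\tau(Y)$ by $q_i(Y)$ if $j\notin H(Y)$, and changes nothing else in (14). Hence
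$$Z(\Gamma)-Z(\Gamma+xj)=\sum_{Y\ni x,\ j\notin H(Y)}\kappa(Y)\,q_i(Y)\,Z(\Gamma-Y).$$
The term $Y=\{x\}$ is $q_i(x)Z(\Gamma-x)$. By (11) and (12), the other terms total $O(\delta)$ times its modulus. Now apply (a).

**(c)** Let $\Gamma_0$ be $\Gamma$ with the edges at $j$ removed. Restore them one at a time, using (b). Since $d=O(r)$ and $1/r\le\delta$,
$$Z(\Gamma)=Z(\Gamma_0)\prod_{l=1}^d\Big(1-(1+O(\delta))\frac{\lambda_i^{s'}}r\Big)=(1+O(\delta))\exp(-\lambda_i^{s'}d/r)\,Z(\Gamma_0).$$
In $\Gamma_0$, the anchor $j$ appears only in the first two products of (6). Using (13) and $|H|\le D$,
$$Z(\Gamma_0)=\sum_\tau\big(r\nu_i-|\tau^{-1}(i)|\big)\,q_i(j)\,Z(\Gamma-j,\tau)=(g_i^s+O(\delta))\,Z(\Gamma-j).$$
This proves (c), because $g_i^s$ is bounded away from zero.

**(d)** We have $Z(\Gamma)=\sum_iZ(\Gamma^{j\to i})$, and (c) applies to each summand. The numbers $z_i=g_i^s\exp(-\lambda_i^{s'}d/r)$ have arguments in $[-\pi/4,\pi/4]$, so $|\sum_iz_i|\ge\sum_i|z_i|/\sqrt2$. Therefore
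$$Z(\Gamma)=(1+O(\delta))\Big(\sum_iz_i\Big)Z(\Gamma-j)\ne0.$$
This gives (d), and also $|G_i^s(d/r)|\le\sqrt2$.

It remains to recover (12) at the current size. If $L\neq\emptyset$, then $Z(\Gamma)\ne0$ by (a). Otherwise every anchor has degree zero, and $Z(\Gamma)\ne0$ by (c) or the last display. For small $\delta$, the two inequalities in (12) follow from (a) and (d). $\blacksquare$
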